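\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BU}{\mathit{BU}}

\title{Computing Cooperative Equilibria:\\ A Short Proof for 2-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rong and Halpern introduced three solution concepts for cooperative play:
\emph{perfect cooperative equilibrium} (PCE), \emph{max-PCE} (M-PCE), and
\emph{cooperative equilibrium} (CE). For finite 2-player games with rational
payoffs, they showed that polynomial time suffices to find a PCE or report
that there is none, and to find a Pareto-optimal M-PCE and a Pareto-optimal
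CE. Their proof reduces these problems to small bilinear programs, each of
which is split into eight subproblems. We give a short, elementary proof that
does not use bilinear programming. In an $n\times m$ game, every
Pareto-optimal payoff is attained on one of at most $2n^2m^2$ explicit line
segments of strategy profiles. Payoffs are quadratic along a segment, so at
most six points of each segment need to be examined. The best of these points
solves all the problems at once, and it can be written exactly using one
square root.
\end{abstract}

\section{Introduction}

Two players may both gain by not best responding, and the gain may require
both of them to randomize. Take the game in Table~\ref{table:game}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|cc}
 & $b$ & $b'$\\ \hline
$a$  & $(0,0)$  & $(1,-1)$\\
$a'$ & $(-1,2)$ & $(0,-1)$
\end{tabular}
\end{center}
\caption{A game in which cooperation requires randomization}\label{table:game}
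\end{table}

\noindent
The actions $a$ and $b$ are strictly dominant, so a player whose opponent
best responds can get no more than 0. No pure strategy profile gives both
players more than 0. Yet if they independently play $a'$ and $b'$ with
probabilities about $0.225$ and $0.275$, then each gets about $0.05$.

\citet{RH14} call a strategy profile a \emph{perfect cooperative equilibrium}
(PCE) if it gives each player at least the best payoff available to her
against a best-responding opponent. A \emph{max-PCE} (M-PCE) maximizes the
smaller of the two players' margins over these benchmarks. A
\emph{cooperative equilibrium} (CE) is a weakening of PCE in which deviations
can be punished. How hard is it to find such profiles? Since the players
randomize independently, the set of achievable payoffs need not be convex.
Nevertheless, Rong and Halpern prove that in finite 2-player games with
rational payoffs, a PCE (when there is one), a Pareto-optimal M-PCE, and a
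Pareto-optimal CE can all be computed in polynomial time.

We give a simpler proof of this theorem. The idea is to use Pareto optimality
to get down to one variable \emph{before} optimizing anything. At a
Pareto-optimal profile, the first-order changes in payoff obtained by shifting
probability within the supports must all be parallel; otherwise, some
combination of them would help both players. We use this observation twice.
First, it lets us assume that each player uses at most two actions. Second, it
says that a $2\times2$ determinant vanishes, and this turns out to be a
\emph{linear} equation in the two remaining probabilities. We are left with
two quadratics on an interval. By breaking ties suitably, we obtain one
profile that serves for all three solution concepts.

Beyond elementary calculus and linear algebra, we assume only that linear
programs can be solved in polynomial time. This is used just to compute the
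two benchmarks.

Section~\ref{sec:defs} reviews the solution concepts.
Section~\ref{sec:pareto} locates the Pareto-optimal payoffs, and
Section~\ref{sec:complexity} derives the theorem. Section~\ref{sec:related}
compares the argument with earlier ones. The appendix gives short proofs of
three known auxiliary facts.

\section{Perfect Cooperative Equilibrium and Its Variants}\label{sec:defs}

Fix a 2-player game with $n\times m$ payoff matrices $\mathbf A$ and
$\mathbf B$. A (strategy) profile is a pair $s=(x,y)$ of probability vectors
in $\R^n$ and $\R^m$; we identify actions with unit vectors. The \emph{payoff}
of $s$ is
\[
U(x,y)=(U_1(x,y),U_2(x,y))=(x^T\mathbf Ay,\;x^T\mathbf By).
\]
The same formula defines $U$ as a bilinear map on all of $\R^n\times\R^m$. A
profile is \emph{Pareto-optimal} if no profile is at least as good for both
players and strictly better for one.

\begin{defn}[\citealp{RH14}]
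Let $\BU_i$ be the supremum of $U_i(s)$ over the profiles $s$ in which $i$'s
opponent is best responding, and let $d_i(s)=U_i(s)-\BU_i$. A profile $s$ is a
\emph{PCE} if $\min(d_1(s),d_2(s))\ge0$. It is an \emph{M-PCE} if it maximizes
$\min(d_1,d_2)$ over all profiles.
\end{defn}

Thus, in a game that has a PCE, every M-PCE is a PCE.

\begin{defn}[\citealp{RH14}]\label{def:CE}
A profile $s$ is a \emph{CE} if every strategy $x'$ of player~1 satisfies one
of the conditions below, and likewise with the players exchanged:
\begin{enumerate}
\item $U_1(x',y')\le U_1(s)$ for every best response $y'$ to $x'$;
\item $U_2(x',y)<U_2(s)$ for all strategies $y$, and $U_1(x',y)\le U_1(s)$ for
some strategy $y$.
\end{enumerate}
\end{defn}

The next fact is Rong and Halpern's Theorem~4.2. It matters only for the claim
about CE, and we reprove it in Appendix~\ref{app:CE}.

\begin{lem}\label{lem:CE}
If an M-PCE is Pareto-optimal, then it is a CE.
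\end{lem}

So our goal is a Pareto-optimal M-PCE. To find one in a single step, we use
the familiar leximin order. Define the \emph{score} of $s$ to be the pair
\[
\bigl(\min(d_1(s),d_2(s)),\ \max(d_1(s),d_2(s))\bigr),
\]
and compare scores lexicographically.

\begin{lem}\label{lem:score}
There is a profile of maximum score, and every such profile is a
Pareto-optimal M-PCE.
\end{lem}
\begin{proof}
By continuity and compactness, the maximizers of the first entry of the score
form a nonempty compact set, on which the second entry attains a maximum. A
profile of maximum score is an M-PCE by definition. It is Pareto-optimal
because a change that helps one player and does not hurt the other lowers
neither entry of the score, and raises their sum.
\end{proof}

\section{Pareto-Optimal Payoffs}\label{sec:pareto}

We now show that a small family of line segments accounts for all
Pareto-optimal payoffs. The \emph{segment} joining two profiles $(x,y)$ and
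$(x',y')$, which may be equal, consists of the profiles
\[
\bigl((1-t)x+tx',\ (1-t)y+ty'\bigr),\qquad 0\le t\le1.
\]
We need segments of two kinds. A \emph{chord} is a segment joining two pure
profiles. For the second kind, take actions $a,a'$ of player~1 and $b,b'$ of
player~2, allowing $a=a'$ or $b=b'$. They determine a \emph{square} of
profiles
\[
\sigma(p,q)=\bigl(a+p(a'-a),\ b+q(b'-b)\bigr),\qquad 0\le p,q\le1.
\]
By bilinearity,
\begin{equation}\label{eq:square}
U(\sigma(p,q))=U(a,b)+p\,w_1+q\,w_2+pq\,w_3,
\end{equation}
where $w_1=U(a'-a,b)$, $w_2=U(a,b'-b)$, and $w_3=U(a'-a,b'-b)$. The Jacobian
determinant of this map is
\begin{equation}\label{eq:J}
\begin{split}
J(p,q)&=\det(w_1+qw_3,\ w_2+pw_3)\\
      &=\det(w_1,w_2)+p\det(w_1,w_3)+q\det(w_3,w_2).
\end{split}
\end{equation}
There is no $pq$ term, because $\det(w_3,w_3)=0$. So if $J$ is not identically
zero, the profiles $\sigma(p,q)$ with $J(p,q)=0$, if there are any, form a
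segment. We call it a \emph{critical segment}.

\begin{lem}\label{lem:parallel}
If $(x,y)$ is Pareto-optimal, then the vectors $U(a'-a,y)$ and $U(x,b'-b)$,
for $a,a'$ in the support of $x$ and $b,b'$ in the support of $y$, do not span
$\R^2$.
\end{lem}
\begin{proof}
Otherwise $(1,1)=U(\xi,y)+U(x,\eta)$, where $\xi$ is a linear combination of
the differences $a'-a$, and $\eta$ is a linear combination of the differences
$b'-b$. For small $\epsilon>0$, the pair $(x+\epsilon\xi,\,y+\epsilon\eta)$ is
a profile, and its payoff $U(x,y)+\epsilon(1,1)+\epsilon^2U(\xi,\eta)$ is
strictly better for both players.
\end{proof}

\begin{lem}\label{lem:segments}
Every Pareto-optimal profile has the same payoff as some profile on a chord or
a critical segment.
\end{lem}
\begin{proof}
Let $(x,y)$ be Pareto-optimal, with payoff $v$. By Lemma~\ref{lem:parallel},
the points $U(a,y)$ with $a$ in the support of $x$ are collinear. Since $v$ is
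a weighted average of these points, it is a weighted average of at most two of
them. So we can replace $x$ by a mixture of at most two actions without
changing the payoff. The new profile is again Pareto-optimal, so we can then
do the same for $y$.

Write the resulting supports as $\{a,a'\}$ and $\{b,b'\}$, repeating an action
if a strategy is pure, so that $(x,y)=\sigma(p,q)$ for some $p,q$. We have
\[
w_1+qw_3=U(a'-a,y)\quad\text{and}\quad w_2+pw_3=U(x,b'-b),
\]
so Lemma~\ref{lem:parallel} gives $J(p,q)=0$. Hence $(x,y)$ is on a critical
segment, unless $J$ is identically zero.

If $J$ is identically zero, then by (\ref{eq:J}) no two of $w_1,w_2,w_3$ are
linearly independent. By (\ref{eq:square}), all the payoffs of the square lie
on one line. Being a weighted average of the payoffs at the four corners, $v$
lies between two of them. By the intermediate value theorem, $v$ is attained
on the chord joining these two corners.
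\end{proof}

\section{The Complexity of Computing the Three Equilibria}\label{sec:complexity}

It remains to maximize the score on a segment. There, $d_1$ and $d_2$ are
polynomials of degree at most two in the parameter $t$.

\begin{defn}
Given a segment, consider three polynomials in $t$: the difference $d_1-d_2$,
the derivative of $d_1$, and the derivative of $d_2$. Discard any that is
identically zero. The \emph{candidates} of the segment are its two endpoints
and its points at which a remaining polynomial vanishes.
\end{defn}

A segment has at most $2+2+1+1=6$ candidates.

\begin{lem}\label{lem:candidates}
On every segment, the maximum score is attained at a candidate.
\end{lem}
\begin{proof}
On the closed interval between two consecutive candidates, $d_1-d_2$ does not
change sign, so we may assume that the score is $(d_1,d_2)$ throughout. Each
$d_i$ is constant or strictly monotone on this interval. If $d_1$ is not
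constant, the score is largest at the endpoint where $d_1$ is largest.
Otherwise, it is largest at an endpoint where $d_2$ is largest.
\end{proof}

To bound the running time we use two standard facts, proved in
Appendices~\ref{app:BU} and~\ref{app:sign}. Rational numbers are written in
binary, and time is measured in bit operations.

\begin{lem}\label{lem:BU}
The suprema $\BU_1$ and $\BU_2$ are attained. If the payoffs are rational,
then $\BU_1$ and $\BU_2$ are rational and computable in polynomial time.
\end{lem}

\begin{lem}\label{lem:sign}
Given rationals $r_0,r_1,r_2$ and rationals $D,D'\ge0$, the sign of
$r_0+r_1\sqrt D+r_2\sqrt{D'}$ can be found with a constant number of
arithmetic operations and comparisons on rationals.
\end{lem}

We can now prove Theorems~5.4, 5.5, and 5.6 and Corollary~5.7 of \citet{RH14}
together.

\begin{thm}\label{thm:main}
There is a polynomial-time algorithm that, given a finite 2-player game with
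rational payoffs, decides whether the game has a PCE and outputs a
Pareto-optimal profile $s^*$ such that
\begin{enumerate}
\item[(a)] $s^*$ is an M-PCE;
\item[(b)] $s^*$ is a PCE if the game has one;
\item[(c)] $s^*$ is a CE.
\end{enumerate}
The probabilities in $s^*$ are given exactly, in the form $r+r'\sqrt D$ with
$r,r',D$ rational and the same $D\ge0$ throughout.
\end{thm}
\begin{proof}
Compute $\BU_1$ and $\BU_2$, list the candidates of all chords and critical
segments, and let $s^*$ be a candidate of largest score.

By Lemma~\ref{lem:score}, the maximum score over all profiles is attained at a
Pareto-optimal profile. The score depends only on the payoff, so this maximum
is attained on a chord or critical segment (Lemma~\ref{lem:segments}), and
hence at a candidate (Lemma~\ref{lem:candidates}). Thus $s^*$ has maximum
score among all profiles, and is a Pareto-optimal M-PCE. It follows that the
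game has a PCE iff $\min(d_1(s^*),d_2(s^*))\ge0$, in which case $s^*$ is one.
Part~(c) follows from Lemma~\ref{lem:CE}.

As for the running time, $\BU_1$ and $\BU_2$ are covered by
Lemma~\ref{lem:BU}. There are at most $n^2m^2$ segments of each kind, and so
at most $12n^2m^2$ candidates. The endpoints of a critical segment come from
intersecting a rational line with the unit square. So on each segment, the
coefficients of $d_1$ and $d_2$ are obtained from the payoffs, $\BU_1$, and
$\BU_2$ by a constant number of rational operations. The quadratic formula
then gives each candidate's parameter, probabilities, and values of $d_1$ and
$d_2$ in the form $r+r'\sqrt D$. These expressions have polynomial length, and
$D$ depends only on the candidate. Lemma~\ref{lem:sign} handles all the
comparisons, including the test that a root lies in $[0,1]$.
\end{proof}

The game of the introduction shows that neither the critical segments nor the
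square root can be omitted.

\begin{exmp}
\emph{The game of Table~\ref{table:game}, continued:}
Here $\BU_1=\BU_2=0$. If $a'$ and $b'$ have probabilities $p$ and $q$, then
\[
d_1=q-p,\qquad d_2=2p-q-2pq,\qquad J=2p+2q-1.
\]
On every chord, $\min(d_1,d_2)\le0$. Indeed, $d_1\le0$ if $q=0$, $p=1$, or
$p=q$; $d_2\le0$ if $p=0$ or $q=1$; and $d_2=-(1+p)d_1$ if $p+q=1$. On the
critical segment $p+q=\frac12$, the function $d_1=\frac12-2p$ decreases and
$d_2=2p^2+2p-\frac12$ increases. They meet at $p=\frac{\sqrt6-2}{2}$,
$q=\frac{3-\sqrt6}{2}$, where both equal $\frac52-\sqrt6>0$. This is therefore
the maximum of $\min(d_1,d_2)$. Since it is irrational, no M-PCE of this game
uses only rational probabilities. \hfill$\square$
\end{exmp}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{RH14}, to whom the theorem is due. They
reduce to supports of size two by passing to vertices of two linear programs.
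They then solve a $2\times2$ bilinear program with a bilinear constraint by
splitting it into eight subproblems, two of which have a rational function as
objective. Separate reductions handle PCE, M-PCE, and Pareto-optimal M-PCE,
the last taking the output of the second as input. We keep their idea of
enumerating $2\times2$ subgames, and so also consider $O(n^2m^2)$ small
problems. What changes is that Lemma~\ref{lem:parallel} supplies both the
small supports and the linear equation $J=0$. We therefore never optimize over
a region bounded by a hyperbola, which is the source of the eight subproblems.
The leximin order, a standard device in social choice \citep{Sen70}, replaces
the three reductions by one search.

Another route goes through minmax values. Maximizing $\min(d_1,d_2)$ amounts
to finding the minmax value of a fictitious third player with two actions.
\citet{HHMS08} compare such values with a rational threshold in polynomial
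time. They combine a support bound of Shapley and Snow with Renegar's decision
procedure for the first-order theory of the reals, and they also show that the
value can be irrational. \citet{GRS13a} use their algorithm to test Pareto
optimality. Once $\BU_1$ and $\BU_2$ are known, the same algorithm decides
whether a PCE exists. The method of Hansen et al.\ applies to any fixed number
of players, but it leaves the nonlinear part of the problem to a general
decision procedure. Ours is specific to two players, and needs only the
quadratic formula for that part.

The ingredients of Section~\ref{sec:pareto} have precedents.
Lemma~\ref{lem:parallel} is a form of the usual first-order condition for
Pareto optimality. Related collinearity statements are proved for strong Nash
equilibria by \citet{GRS13b} and \citet{BGLS15}. \citet{Carfi09} determines
the payoff regions of smooth games on products of intervals from the boundary
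of the domain and the zeros of the Jacobian. It is also well known that payoff
regions of 2-player games can have parabolic arcs on their boundary (see, for
example, \citealp{TJ17}). Our contribution is to turn these observations into
a short proof of Theorem~\ref{thm:main} that includes degenerate games.

Finally, $\BU_i$ is player $i$'s payoff as a Stackelberg leader when ties are
broken in her favor. The linear programs of Appendix~\ref{app:BU} are those of
\citet{CS06}, and Rong and Halpern use them too. Some such step is
unavoidable: in a zero-sum game, every PCE pays player~1 exactly the value of
the game, so any algorithm for PCE computes the values of matrix games.

\appendix

\section{Proof of Lemma~\ref{lem:CE}}\label{app:CE}

The argument is Rong and Halpern's, arranged as a direct proof.

\begin{proof}
Let $s$ be a Pareto-optimal M-PCE. By symmetry, it suffices to consider a
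strategy $x'$ of player~1 that violates condition~1 of
Definition~\ref{def:CE}. Then $U_1(x',y')>U_1(s)$ for some best response $y'$
to $x'$; in particular, $d_1(s)<0$. Pareto optimality forces
$U_2(x',y')<U_2(s)$. As $y'$ is a best response, this gives the first half of
condition~2. By Lemma~\ref{lem:BU}, there is a profile
$\hat s=(\hat x,\hat y)$ such that $\hat x$ is a best response to $\hat y$ and
$d_2(\hat s)=0$. Since $s$ is an M-PCE, $\min(d_1(\hat s),0)\le d_1(s)<0$, so
$d_1(\hat s)\le d_1(s)$. Hence $U_1(x',\hat y)\le U_1(\hat s)\le U_1(s)$,
which is the second half.
\end{proof}

\section{Proof of Lemma~\ref{lem:BU}}\label{app:BU}

We use the theorem of \citet{Khachiyan79}: given a linear program with
rational data and a bounded feasible region, one can, in time polynomial in
its binary length, either find a rational optimal solution or determine that
the program is infeasible.

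\begin{proof}
The best responses to $x$ are the mixtures of the pure best responses, so
among them $U_1(x,\cdot)$ is maximized at a pure one. For each action $b$ of
player~2, maximize $U_1(x,b)$ over the probability vectors $x$ that satisfy
$U_2(x,b)\ge U_2(x,b')$ for all actions $b'$. These are $m$ linear programs
with compact feasible regions, and $\BU_1$ is the largest optimal value among
those that are feasible. The case of $\BU_2$ is symmetric.
\end{proof}

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

\begin{proof}
The signs of $X$ and $Y$ determine the sign of $X+Y$ unless $XY<0$. In that
case, the sign of $X+Y$ is the sign of $X$ times the sign of $X^2-Y^2$. With
$X=r_0$ and $Y=r_1\sqrt D$, this rule settles expressions with one square
root. With $X=r_0+r_1\sqrt D$ and $Y=r_2\sqrt{D'}$, it settles the general
case, since each of $X$, $Y$, and $X^2-Y^2$ then involves only one square
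root.
\end{proof}

\end{document}
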